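\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Stability and Generalization for\\
Straight-Through Training of Two-Layer Quantized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ying's stability, generalization, and excess
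induced-risk theorems for the identity straight-through estimator (STE) on a
two-layer network with binary activations. The original proof solves a
recursion for two coupled runs, converts stability into generalization, and
adds an optimization bound. We replace these three steps by one classical fact
about a single run. The latent STE iterate is a perceptron, so after $T$ steps
it lies in the centered ball of radius $R\sqrt{Q_T}$, where $R$ bounds the
inputs and $Q_T$ is the sum of the squared step sizes. Any two runs are
therefore within $2R\sqrt{Q_T}$ of each other, and every latent loss lies in
$[0,R^2\sqrt{Q_T}]$. These estimates are already smaller than the original
ones. They hold for every realization of the data, and they contain neither the
factor $e^{T/(2n^2)}$ nor an optimization term.
\end{abstract}

\section{Introduction}
Quantized activations make a neural network cheap to evaluate, but they leave
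back-propagation with no useful derivative. The straight-through estimator (STE)
\cite{bengio2013} supplies an artificial one. The resulting algorithm does not
follow the gradient of its training loss, so the generalization theory of
stochastic gradient descent (SGD) does not apply to it directly.

Ying \cite{ying2026} recently analyzed identity STE for a two-layer
binary-activation network with hinge loss, zero initialization, and a saturated
output layer. In that setting the first layer is determined by one latent vector
$u_t$, which takes subgradient steps on the convex loss
$F_z(u)=(-yu^\top x)_+$. Suppose that $T$ steps of sizes $\eta_t$ are taken on a
sample $S$ of $n$ examples with $\norm{x}\le R$, and put
\begin{equation}\label{eq:notation}
H_T=\sum_{t=1}^T\eta_t,\qquad Q_T=\sum_{t=1}^T\eta_t^2,\qquad
\bar u_T=\frac1{H_T}\sum_{t=1}^T\eta_tu_t,\qquad C_n=\sqrt{5+\frac4n}.
\end{equation}
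Write $\epsilon_2$ for on-average model stability, and $\cF$ and $\cF_S$ for the
population and empirical means of $F_z$. The main result of \cite{ying2026} is
its stability theorem (Theorem~4.3), together with the two risk bounds deduced
from it (Theorems~5.2 and~5.3). For the output $\bar u_T$ they read
\begin{align}
\epsilon_2(\bar u_T)&\le C_nRe^{T/(2n^2)}\sqrt{Q_T},\label{eq:Y1}\\
\bigl|\E[\cF(\bar u_T)-\cF_S(\bar u_T)]\bigr|
&\le C_nR^2e^{T/(2n^2)}\sqrt{Q_T},\label{eq:Y2}\\
\E\cF(\bar u_T)-\cF(v)&\le\frac{\norm{v}^2+R^2Q_T}{2H_T}
+C_nR^2e^{T/(2n^2)}\sqrt{Q_T}\qquad(v\in\R^d).\label{eq:Y3}
\end{align}

Our observation is that the right side of \eqref{eq:Y1} exceeds the diameter of
a ball that the algorithm never leaves. The perceptron inequality of Block
\cite{block1962} and Novikoff \cite{novikoff1962} gives
$\norm{\bar u_T}\le R\sqrt{Q_T}$ on arbitrary data, and $2<\sqrt5<C_n$. Since
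$0\le F_z(u)\le R\norm{u}$, the same ball also gives \eqref{eq:Y2} and
\eqref{eq:Y3}. Under the hypotheses of \cite{ying2026}, and without invoking any
outside result, we obtain the following.
\begin{enumerate}
\item The stability bounds for the iterates, their average, and the first-layer
matrix follow from the triangle inequality, with $2$ in place of
$C_ne^{T/(2n^2)}$ (Theorem~\ref{thm:stability}). We use no coupling and no
approximate non-expansiveness, and we solve no stability recursion.

\item The generalization gap and the excess induced risk are both at most
$R^2\sqrt{Q_T}$ for every realization (Theorem~\ref{thm:risk}). We use no
exchange of sample points and no convergence analysis of the subgradient method.
\end{enumerate}
The statement of \cite[Theorem~4.3]{ying2026} also records the one-step
recursion from which its bounds were derived. Our argument does not need it. So
that every assertion of that theorem is covered, we verify it separately in
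Proposition~\ref{prop:onestep} by a condensed form of the original calculation.

\subsection{Discussion of related work}
\paragraph{The perceptron.}
The norm inequality used here is one half of the classical convergence proof
\cite{block1962,novikoff1962} for Rosenblatt's algorithm \cite{rosenblatt1958}.
Mohri and Rostamizadeh \cite[Lemma~1]{mohri2013} state it on its own, for unit
steps and without separability. Ying also uses it, with a constant step, to
count mistakes on separable data \cite[Theorem~6.2]{ying2026}. The inequality is
thus old. What we add is that it also yields the stability and induced-risk
bounds.

\paragraph{STE dynamics.}
Yin et al.\ \cite{yin2019} and Long, Yin, and Xin \cite{long2021} study STE at
the population level, and the latter relate identity STE to the perceptron.
Eamaz \cite{eamaz2026} studies the long-run training loss of deep quantized
networks. The reduction in Section~\ref{sec:model} is that of
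\cite[Proposition~2.1 and Theorem~3.1]{ying2026}, which we reprove in matrix
form.

\paragraph{Stability of SGD.}
The stability method of Bousquet and Elisseeff \cite{bousquet2002} was applied
to SGD by Hardt, Recht, and Singer \cite{hardt2016}. Lei and Ying \cite{lei2020}
and Bassily et al.\ \cite{bassily2020} extended it to nonsmooth convex losses,
and the proof in \cite{ying2026} specializes that of \cite{lei2020}. These
general analyses allow different examples to have different minimizers. Here
every $F_z$ is minimized at the starting point $u=0$, which is why a shorter
argument is available.

\section{The model and its perceptron dynamics}\label{sec:model}
An example is a pair $z=(x,y)$ with $x\in\R^d$, $\norm{x}\le R$, and
$y\in\{-1,+1\}$. Fix signs $a_1,\ldots,a_m\in\{-1,+1\}$ and the unit vector
$b=(a_1,\ldots,a_m)^\top/\sqrt m$. A matrix $W\in\R^{d\times m}$ with columns
$w_j$ defines the network
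\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\1_{\{w_j^\top x>0\}}.
\]
Fix $\rho>0$ and deterministic step sizes $\eta_t\ge0$, with $H_T>0$ whenever an
average is formed. Identity STE for the hinge loss $(\rho-yf_W(x))_+$, started
at zero, is
\begin{equation}\label{eq:ste}
W_1=0,\qquad W_{t+1}=W_t+\eta_t\beta_ty_tx_tb^\top,\qquad
\beta_t=\1_{\{y_tf_{W_t}(x_t)<\rho\}},
\end{equation}
where $(x_t,y_t)$ is the example presented at step $t$. By a \emph{run} we mean
\eqref{eq:ste} applied to an arbitrary sequence of examples. Its latent vector
is $u_t=W_tb$. The following hypothesis of \cite{ying2026} is in force
throughout.

\begin{assumption}[Saturation]\label{ass:sat}
Both numbers $A_\pm=|\{j:a_j=\pm1\}|/\sqrt m$ are at least $\rho$.
\end{assumption}

\begin{proposition}[Reduction to the perceptron]\label{prop:reduction}
Every run satisfies $W_t=u_tb^\top$ and
\begin{equation}\label{eq:perceptron}
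u_1=0,\qquad u_{t+1}=u_t+\eta_t\beta_ty_tx_t,\qquad
\beta_t=\1_{\{y_tu_t^\top x_t\le0\}}.
\end{equation}
\end{proposition}

\begin{proof}
Summing \eqref{eq:ste} gives
$W_t=\bigl(\sum_{k<t}\eta_k\beta_ky_kx_k\bigr)b^\top$, and multiplying by $b$
shows that the bracket is $u_t$. Hence neuron $j$ fires on $x$ exactly when
$a_ju_t^\top x>0$. So $f_{W_t}(x)$ equals $A_+$, $0$, or $-A_-$ according as
$u_t^\top x$ is positive, zero, or negative. By Assumption~\ref{ass:sat},
$y_tf_{W_t}(x_t)$ is at least $\rho$ when $y_tu_t^\top x_t>0$, and it is at most
$0$ otherwise. This is the formula for $\beta_t$.
\end{proof}

\begin{remark}
The linear function $v\mapsto-\beta_ty_tv^\top x_t$ lies below
$F_{(x_t,y_t)}$ and agrees with it at $u_t$. Thus
$-\beta_ty_tx_t\in\partial F_{(x_t,y_t)}(u_t)$, which recovers the
convexification theorem \cite[Theorem~3.1]{ying2026}. We will not need this
interpretation.
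\end{remark}

\section{A ball containing every run}
\begin{lemma}[Perceptron norm bound \cite{block1962,novikoff1962}]\label{lem:ball}
Every run satisfies, for all $t,T\ge1$,
\begin{equation}\label{eq:ball}
\norm{u_{t+1}}^2\le R^2\sum_{k=1}^t\beta_k\eta_k^2\le R^2Q_t,
\qquad
\norm{\bar u_T}\le R\sqrt{Q_T}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:perceptron}, $\beta_ky_ku_k^\top x_k\le0$. Therefore
\[
\norm{u_{k+1}}^2-\norm{u_k}^2
=2\eta_k\beta_ky_ku_k^\top x_k+\beta_k\eta_k^2\norm{x_k}^2
\le R^2\beta_k\eta_k^2.
\]
Summing over $k\le t$ proves the first claim. The centered ball of radius
$R\sqrt{Q_T}$ then contains $u_1,\ldots,u_T$, and hence their convex combination
$\bar u_T$.
\end{proof}

\section{Algorithmic stability from the diameter}\label{sec:stability}
Let $S=(z_1,\ldots,z_n)$ be an i.i.d.\ sample, and form $S^{(i)}$ by exchanging
$z_i$ for an independent copy. Draw indices $I_1,I_2,\ldots$ uniformly from
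$\{1,\ldots,n\}$, independently of each other and of the data. Let $u_t$ and
$u_t^{(i)}$ be the latent vectors of the runs that use, at step $t$, entry $I_t$
of $S$ and of $S^{(i)}$, respectively.

\begin{definition}[On-average model stability \cite{lei2020}]
With expectations over the data and the indices, set
\[
\Delta_t=\frac1n\sum_{i=1}^n\E\norm{u_t-u_t^{(i)}}^2,
\qquad
\epsilon_2(\bar u_T)
=\Bigl(\frac1n\sum_{i=1}^n\E\norm{\bar u_T-\bar u_T^{(i)}}^2\Bigr)^{1/2}.
\]
For $W_t$ and $\overline W_T=H_T^{-1}\sum_{t\le T}\eta_tW_t$, the corresponding
quantities use the Frobenius norm.
\end{definition}

\begin{theorem}[Pathwise stability of STE]\label{thm:stability}
Any two runs $(W_t)$ and $(W_t')$ with the same step sizes satisfy
\begin{equation}\label{eq:diameter}
\begin{aligned}
\|W_{t+1}-W'_{t+1}\|_F&=\norm{u_{t+1}-u'_{t+1}}\le2R\sqrt{Q_t},\\
\|\overline W_T-\overline W{}'_T\|_F&=\norm{\bar u_T-\bar u'_T}\le2R\sqrt{Q_T}.
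\end{aligned}
\end{equation}
In particular,
\begin{gather}
\Delta_{t+1}\le4R^2Q_t
\le C_n^2R^2\sum_{k=1}^t\eta_k^2\Bigl(1+\frac1{n^2}\Bigr)^{t-k}
\le C_n^2R^2e^{t/n^2}Q_t,\label{eq:delta}\\
\epsilon_2(\bar u_T)\le2R\sqrt{Q_T}\le C_nRe^{T/(2n^2)}\sqrt{Q_T},\label{eq:eps}
\end{gather}
and the first-layer matrices obey the same bounds.
\end{theorem}

\begin{proof}
The equalities in \eqref{eq:diameter} hold because $W_t=u_tb^\top$ and
$\|ub^\top\|_F=\norm{u}$ for every $u$. The inequalities follow from
Lemma~\ref{lem:ball} and the triangle inequality. Squaring and averaging gives
the first bounds in \eqref{eq:delta} and \eqref{eq:eps}. The others hold because
$4\le C_n^2$ and $1\le(1+n^{-2})^{t-k}\le e^{t/n^2}$.
\end{proof}

The only assertion of \cite[Theorem~4.3]{ying2026} not contained in
Theorem~\ref{thm:stability} is its intermediate recursion. The proof below is
the usual two-case computation of \cite{hardt2016,lei2020,ying2026}. No other
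result in this paper depends on it.

\begin{proposition}[One-step recursion]\label{prop:onestep}
For every $t\ge1$,
\[
\Delta_{t+1}\le\Bigl(1+\frac1{n^2}\Bigr)\Delta_t+\Bigl(5+\frac3n\Bigr)R^2\eta_t^2
\le\Bigl(1+\frac1{n^2}\Bigr)\Delta_t+C_n^2R^2\eta_t^2.
\]
\end{proposition}

\begin{proof}
Put $D=u_t-u_t^{(i)}$. The next difference is $D+\eta_th$, where $h$ is the
difference of the vectors $\beta_ty_tx_t$ of the two runs. If $I_t\ne i$, both
runs see one example $(x,y)$, and $h=0$ unless exactly one of them updates. In
that case $h=\pm yx$, and $D^\top h\le0$ because the run that updates has the
smaller margin. If $I_t=i$, we have $\norm{h}\le2R$ and
$2\eta_tD^\top h\le\norm{D}^2/n+n\eta_t^2\norm{h}^2$. Hence
\[
\norm{D+\eta_th}^2\le
\begin{cases}
\norm{D}^2+R^2\eta_t^2,&I_t\ne i,\\
(1+1/n)\norm{D}^2+4(n+1)R^2\eta_t^2,&I_t=i.
\end{cases}
\]
The index $I_t$ is independent of $D$ and equals $i$ with probability $1/n$.
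Take expectations and average over $i$.
\end{proof}

\section{Generalization and excess risk from the radius}
Recall that $F_z(u)=(-yu^\top x)_+$. The induced risks are
$\cF(u)=\E_zF_z(u)$ and $\cF_S(u)=n^{-1}\sum_{i=1}^nF_{z_i}(u)$.

\begin{theorem}[Pathwise induced-risk bounds]\label{thm:risk}
For every run, every sample $S$, and every $v\in\R^d$,
\begin{equation}\label{eq:risk}
\bigl|\cF(\bar u_T)-\cF_S(\bar u_T)\bigr|\le R^2\sqrt{Q_T},
\qquad
\cF(\bar u_T)-\cF(v)\le R^2\sqrt{Q_T}.
\end{equation}
In particular, \eqref{eq:Y2} and \eqref{eq:Y3} hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ball},
$0\le F_z(\bar u_T)\le R\norm{\bar u_T}\le R^2\sqrt{Q_T}$ for every example $z$.
So $\cF(\bar u_T)$ and $\cF_S(\bar u_T)$ both lie in $[0,R^2\sqrt{Q_T}]$, while
$\cF(v)\ge0$. This proves \eqref{eq:risk}. For \eqref{eq:Y2} and \eqref{eq:Y3},
take expectations and note that both right sides are at least $R^2\sqrt{Q_T}$.
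\end{proof}

\begin{corollary}[The $n^{-1/2}$ rate]\label{cor:rate}
If $v\ne0$ and $\eta_t=\norm{v}/(RT^{3/4})$ for all $t\le T$, then every run
satisfies
\[
\cF(\bar u_T)-\cF(v)\le\frac{R\norm{v}}{T^{1/4}}.
\]
For $T=n^2$ the right side is $R\norm{v}/\sqrt n$.
\end{corollary}

\begin{proof}
Insert $\sqrt{Q_T}=\norm{v}/(RT^{1/4})$ in \eqref{eq:risk}.
\end{proof}

This implies \cite[Corollary~5.4]{ying2026}, whose bound is ours multiplied by
$\frac12+\frac1{2\sqrt T}+C_ne^{T/(2n^2)}$.

\begin{remark}[What the rate measures]
Multiplying all step sizes by $c>0$ multiplies every $u_t$ by $c$, by induction
in \eqref{eq:perceptron}. The induced risks are then multiplied by $c$, and no
prediction changes. The rate in Corollary~\ref{cor:rate} therefore reflects the
scale of the steps. It holds even when the labels are fair coin flips
independent of the inputs. This explains the caution in
\cite[Section~6]{ying2026} that a classification guarantee requires a separate
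argument.
\end{remark}

\section{Misclassification error on separable data}
Lemma~\ref{lem:ball} also gives the remaining theorem of \cite{ying2026}, its
Theorem~6.2. Here we claim no new argument. As in that paper, the proof combines
Novikoff's mistake bound with online-to-batch conversion
\cite{cesa2004,freund1999}. Let $\mathcal R_{01}(h)=\Pr\{h(x)\ne y\}$, and set
$\sign(0)=0$, so that a tie is an error.

\begin{theorem}[One-pass error]\label{thm:class}
Suppose that $yu_\star^\top x\ge\gamma>0$ almost surely for a unit vector
$u_\star$. Make one pass through $n$ i.i.d.\ examples with a constant step
$\eta>0$, and let $h_t(x)=\sign(u_t^\top x)$. If $\tau$ is an independent
uniform index in $\{1,\ldots,n\}$, then
\[
\E\mathcal R_{01}(h_\tau)\le\frac{R^2}{\gamma^2n},
\qquad
\E\mathcal R_{01}\Bigl(\sign\sum_{t=1}^nh_t\Bigr)\le\frac{2R^2}{\gamma^2n}.
\]
\end{theorem}

\begin{proof}
Let $M=\sum_{t\le n}\beta_t$. By \eqref{eq:perceptron} and \eqref{eq:ball},
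$\eta\gamma M\le u_\star^\top u_{n+1}\le\eta R\sqrt M$ almost surely, so
$M\le R^2/\gamma^2$. Since $(x_t,y_t)$ is independent of $u_t$, we have
$\E\mathcal R_{01}(h_t)=\E\beta_t$. Hence $\E\mathcal R_{01}(h_\tau)=\E M/n$,
which gives the first bound. If $y\sum_th_t(x)\le0$, then at most $n/2$ of the
numbers $yh_t(x)\in\{-1,0,1\}$ equal $1$. The error of the vote is therefore at
most twice the average error of the $h_t$, which gives the second bound.
\end{proof}

\end{document}
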